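# Concentration of the Uniform Coupon Collector's Waiting Time for Sublinear Caches: A Counting Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eviction time in a Least Recently Used (LRU) cache is governed by the number $T_m$ of draws needed to collect $m$ out of $n$ coupons. For equiprobable coupons and $m=o(n)$, Poojary, Moharir and Jagannathan state two bounds on relative deviations of size $\delta$ from the mean of $T_m$. We replace their Chernoff analysis with a few lines of counting. The lower tail is empty when $\delta\ge m/n$, and one union bound shows that the upper tail is at most $e^m(m/n)^{\delta m}$. For fixed $\delta$ and large $n$, this gives their lower tail bound for every $m=o(n)$. It gives their upper tail bound when $m^{3/2}\log(n/m)/\sqrt{\delta n}$ has lower limit above $1$. A restriction is unavoidable: that bound is false when $m\ge2$ and the upper limit is below $1$. We also give short proofs of their universal hit-rate bound and of the asymptotic optimality of the Least Popular policy, the latter for Zipf parameter $\beta>1$ with cache size and freshness parameter tending to infinity.

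**Index Terms:** LRU, characteristic time, Coupon Collector's Problem, union bound, freshness, hit-rate.

## I. Introduction

A cache that serves sensor data can miss a request for two reasons: its copy has become too old, or the copy has been evicted to make room. Poojary, Moharir and Jagannathan [1] study the two effects together. Under the LRU policy, a cache of size $m$ evicts an unrequested content once $m$ other contents have been requested. The time this takes is called the *characteristic time*, and hit-rate approximations treat it as a constant.

The main technical theorem of [1] supports this treatment. Let $T_m$ be the number of independent uniform draws from $n$ coupons needed to see $m$ different ones, and let $\mu=\mathbb E(T_m)$. Theorem 6 of [1] asserts that, for $m=o(n)$ and $\delta>0$,

$$\mathbb P\big(T_m<(1-\delta)\mu\big)\le \exp\left(-\tfrac m2\,\delta^2\right),\tag{1}$$

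$$\mathbb P\big(T_m>(1+\delta)\mu\big)\le \exp\left(-\sqrt{n/m}\;\delta^{3/2}\right).\tag{2}$$

The argument there fixes $\delta$ and takes $n$ large.

We give a direct proof based on two observations. First, $T_m$ is never less than $m$, and its mean is barely more than $m$. Second, if $T_m$ is large, then a long run of draws is confined to some set of $m$ coupons.

Inequality (2) cannot be proved as printed, because it fails for small caches. Take $m=2$, $\delta=1$ and $n\ge4$. Then $2\mu=4+2/(n-1)$, so the event in (2) says that the first four draws coincide. Its probability is $n^{-3}$, which exceeds $e^{-\sqrt{n/2}}$ for all large $n$. We locate, to first order, the cache size at which (2) becomes true, and prove it above that size.

### A. Related Work

The characteristic time approximation is due to Fagin [2] and Che *et al.* [3]. Fricker *et al.* [4] and Jiang *et al.* [5] justify it for much more general request models than the uniform one. The authors of [1] consider Zipf-distributed coupons in [6]. Our tail bounds concern only equiprobable coupons.

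The proof of (1) and (2) in [1] writes $T_m$ as a sum of independent geometric variables, estimates their moment generating functions, and optimizes a parameter for each tail. Witt [7] and Janson [8] use this method for general sums of geometric variables, and [8] is the closest work we know. For fixed $\delta$ and $m=o(n)$, its Theorem 2.1 gives an upper tail exponent asymptotic to $(\delta-\log(1+\delta))m$. Its Theorem 2.3 gains a factor $\log(n/m)$, using two further lemmas and a calculus estimate. Our proof needs no generating function or optimization. It gives an exponent asymptotic to $\delta m\log(n/m)$, which is the true one when $m\to\infty$. Our converse is an elementary counterpart of the general lower bound in [8, Theorem 4.1].

The tools we use are standard. A union bound over the sets that could contain all the draws is the classical way to show that random graphs expand; see Pinsker [9] and the survey [10]. Proposition 1 uses Maurer's argument for non-negative summands [11]. The renewal computation in Theorem 3 is that of Jung *et al.* [12] for time-to-live caches, combined with the usual greedy covering of points by intervals. None of the results of these papers is assumed below.

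### B. Our Contributions

(i) We prove tail bounds for equiprobable coupons by counting (Theorem 1). For fixed $\delta$, $m=o(n)$ and large $n$, they imply (1). They also imply (2) above a threshold of order $n^{1/3}/\log^{2/3}n$ (Corollary 1.1).

(ii) We show that (2) fails for $m\ge2$ below the same threshold (Theorem 2). At the threshold itself, we obtain (2) only up to a factor $1-o(1)$ in the exponent.

(iii) The other principal results of [1] are its universal hit-rate bound and the asymptotic optimality of the Least Popular (LP) policy. We give short proofs of both under the assumptions made there (Theorem 3 and Corollary 3.1).

### C. Organisation

Section II fixes the model. Section III states the tail bounds, and Section IV states the hit-rate results. Section V contains all proofs; the new proof of the concentration theorem is Section V-A, with its asymptotic form in Section V-B. Section VI concludes.

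## II. System Model

### A. Storage and Request Arrival Model

There are $n$ contents of unit size and an initially empty cache of size $m$, where $1\le m<n$. One request arrives in each slot. Requests are independent, and content $i$ is requested with probability $p_i>0$. We also refer to contents as coupons and to requests as draws. Logarithms are natural.

### B. Service Model

Content $i$ has an integer freshness specification $F(i)\ge1$. As in the proofs of [1], a copy fetched in slot $s$ is *fresh* in slots $s,\dots,s+F(i)-1$. A request is a *hit* if the cache already holds a fresh copy. Otherwise it is a *miss*: a new copy is fetched and served, and the policy decides whether to store it. There are no other fetches.

Let $H(i,t)$ be the fraction of requests for $i$ up to slot $t$ that are hits. When the limits $h(i)=\lim_{t\to\infty}H(i,t)$ exist, the hit probability is $\mathbb P(\mathrm{hit})=\sum_i p_ih(i)$.

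## III. Analysis of the Waiting Time for the LRU Policy

Throughout this section, $p_i=1/n$. A collector holding $k$ different coupons waits $n/(n-k)$ draws on average for a new one. Hence

$$T_m\ge m\qquad\text{and}\qquad m\le\mu=\sum_{k=0}^{m-1}\frac{n}{n-k}\le\frac{m}{1-m/n}.\tag{3}$$

Our main result needs no asymptotic assumption.

**Theorem 1.** *Let the coupons be equiprobable and let $1\le m<n$. Then*

$$\mathbb P\big(T_m<(1-\delta)\mu\big)=0\qquad\text{for all }\delta\ge m/n,\tag{4}$$

$$\mathbb P\big(T_m>(1+\delta)\mu\big)\le e^m\left(\frac mn\right)^{\delta m}\qquad\text{for all }\delta>0.\tag{5}$$

To compare (5) with (2), define

$$\ell\triangleq\log\frac nm,\qquad \rho_n\triangleq\frac{\delta m\ell}{\sqrt{n/m}\;\delta^{3/2}}=\frac{m^{3/2}\log(n/m)}{\sqrt{\delta n}}.$$

**Corollary 1.1.** *Let the coupons be equiprobable, fix $\delta>0$, and let $m=o(n)$.*

1. *Inequality (1) holds for all large $n$.*
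2. *If $\liminf\rho_n>1$, then (2) holds for all large $n$. In particular, this is so if $m\ge cn^{1/3}$ for a constant $c>0$.*
3. *$T_m/\mu\to1$ in probability.*

Part 3 is Theorem 7 of [1], without its assumption that $m\to\infty$. By symmetry, the characteristic time of a content has the law of $T_{m+1}-1$, so it too concentrates about its mean.

The next theorem shows that the constant $1$ in part 2 cannot be lowered. It is not needed for the preceding results.

**Theorem 2.** *Let the coupons be equiprobable, $2\le m<n$ and $\delta>0$. Then*

$$\mathbb P\big(T_m>(1+\delta)\mu\big)\ge\left(\frac{m-1}{n}\right)^{(1+\delta)\mu-m+1}.\tag{6}$$

*If moreover $\delta$ is fixed and $m=o(n)$, the following hold.*

1. *If $\limsup\rho_n<1$, then (2) is false for all large $n$.*
2. *If $m\to\infty$, then $-\log\mathbb P\big(T_m>(1+\delta)\mu\big)\sim\delta m\log(n/m)$.*

Thus (2) changes from false to true at $\rho_n\sim1$, that is, at

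$$m\sim\left(\frac{9\delta n}{4\log^2n}\right)^{1/3}.$$

*Remark 1.* The derivation of (2) in [1] applies $\log x\le(x-1)/\sqrt x$ to a ratio $x=b/a$ that tends to zero. For $0<x<1$ this inequality is reversed, which accounts for the discrepancy.

One might also read (1) and (2) as claims about all $\delta>0$ simultaneously. Then (2) fails for every pair $2\le m<n$, because the exponent in (6) grows only linearly in $\delta$. Inequality (1) does survive this stronger reading, by a short separate argument.

**Proposition 1.** *For equiprobable coupons and $n\ge3m$, inequality (1) holds for every $\delta>0$.*

## IV. Performance of Caching Policies under Freshness Constraints

### A. The Universal Upper Bound

We now allow arbitrary popularities $p_i$. The following theorem contains Theorems 1 and 2 of [1], and it does not assume that the caching process has a steady state.

**Theorem 3.** *In the model of Section II, under any policy, almost surely*

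$$\limsup_{t\to\infty}H(i,t)\le h^U(i)\triangleq\frac{(F(i)-1)p_i}{1+(F(i)-1)p_i}.$$

*If the policy stores every fetched copy of $i$ and keeps it while it is fresh, as an infinite cache does, then $H(i,t)\to h^U(i)$ almost surely.*

### B. The LP Policy

The LP policy stores a fetched content when there is room, and it refreshes a stale copy in place. When an uncached content arrives at a full cache, the policy discards the least popular of the $m+1$ contents at hand. The next statement is Theorem 4 of [1].

**Corollary 3.1.** *Let $p_i\propto i^{-\beta}$ for a fixed $\beta>1$, and let $F(i)=F$ for all $i$. If $m\to\infty$ and $F\to\infty$ as $n\to\infty$, then $\mathbb P_{LP}(\mathrm{hit})\to1$.*

## V. Proof of Main Results

### A. Proof of Theorem 1

*Lower tail.* If $\delta\ge m/n$, then (3) gives

$$(1-\delta)\mu\le(1-m/n)\mu\le m\le T_m .$$

*Upper tail.* Let $t=\lceil(1+\delta)m\rceil$. If $T_m>(1+\delta)\mu$, then $T_m\ge t$, so the first $t$ draws all lie in some set of $m$ coupons. Therefore

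$$\mathbb P\big(T_m>(1+\delta)\mu\big)\overset{(a)}{\le}\binom nm\left(\frac mn\right)^{t}\overset{(b)}{\le}\left(\frac{en}{m}\right)^m\left(\frac mn\right)^{(1+\delta)m}=e^m\left(\frac mn\right)^{\delta m}.$$

Step $(a)$ is the union bound over these sets. Step $(b)$ uses $\binom nm\le n^m/m!$ and $m^m/m!\le e^m$. ∎

### B. Proof of Corollary 1.1

For large $n$ we have $m/n\le\delta$, so the left side of (1) is zero by (4). The right side of (5) equals

$$\exp\big(-m(\delta\ell-1)\big)=\exp\left(-\rho_n\Big(1-\frac1{\delta\ell}\Big)\sqrt{n/m}\;\delta^{3/2}\right),$$

and $\ell\to\infty$. The second expression gives part 2. The first tends to zero for every fixed $\delta>0$, which together with (4) gives part 3. ∎

### C. Proof of Theorem 2

Let $r=\lfloor(1+\delta)\mu\rfloor-m+1$. Once $m-1$ different coupons have appeared, the next $r$ draws are all repeats with probability $((m-1)/n)^r$. On this event, $T_m\ge m+r>(1+\delta)\mu$. This proves (6).

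Now fix $\delta$ and let $m=o(n)$. By (3), $\mu=(1+o(1))m$. Also, $\log\frac n{m-1}\le\ell+\log2=(1+o(1))\ell$. Hence (6) gives

$$-\log\mathbb P\big(T_m>(1+\delta)\mu\big)\le(1+o(1))(\delta m+1)\ell.\tag{7}$$

Since $\ell=o(\sqrt{n/m})$, the ratio of the right side to $\sqrt{n/m}\,\delta^{3/2}$ is $(1+o(1))\rho_n+o(1)$. This proves part 1. Part 2 follows from (5) and (7). ∎

### D. Proof of Proposition 1

Write $T_m=m+\sum_{k=0}^{m-1}Y_k$, where $Y_k$ counts the repeats drawn while exactly $k$ different coupons are held. These variables are independent, and $\mathbb P(Y_k=j)=(1-q)q^j$ with $q=k/n\le1/3$. Thus

$$\mathbb E(Y_k^2)=\frac{q(1+q)}{(1-q)^2}\le1.$$

Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have

$$\mathbb E(e^{-\delta Y_k})\le1-\delta\,\mathbb E(Y_k)+\delta^2/2\le e^{-\delta\mathbb E(Y_k)+\delta^2/2}.$$

Multiplying over $k$ gives $\mathbb E(e^{\delta(\mu-T_m)})\le e^{m\delta^2/2}$. By Markov's inequality and $\mu\ge m$,

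$$\mathbb P(\mu-T_m>\delta\mu)\le e^{m\delta^2/2-\mu\delta^2}\le e^{-m\delta^2/2}.\qquad∎$$

### E. Proof of Theorem 3

Open a window of $F(i)$ slots at the first request for $i$. After each window closes, open another at the next request for $i$. Let $K(t)$ be the number of windows opened by slot $t$, and let $N(t)$ be the number of requests for $i$ by that slot.

The requests that open windows are at least $F(i)$ slots apart, so no fetched copy serves two of them. Hence at least $K(t)$ misses for $i$ occur by slot $t$, and

$$H(i,t)\le1-K(t)/N(t).$$

Equality holds if every fetched copy of $i$ is stored and kept while fresh, because the misses are then exactly the opening requests.

Each window opens at a stopping time of the independent request sequence, and the windows are disjoint. The numbers of requests for $i$ in successive windows are therefore independent, each distributed as $1+\mathrm{Binomial}(F(i)-1,p_i)$. The count $N(t)$ lies between the sums of the first $K(t)-1$ and the first $K(t)$ of these numbers. Since $K(t)\to\infty$ almost surely, the strong law of large numbers gives $N(t)/K(t)\to1+(F(i)-1)p_i$. Both assertions follow. ∎

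### F. Proof of Corollary 3.1

The least popular of $m+1$ different contents has index above $m$, so LP never discards a content $i\le m$. By Theorem 3, these contents have $h(i)=h^U(i)$. They eventually fill the cache, so all other contents have $h(i)=0$.

Let $\pi_i=i^{-\beta}/\sum_{j\ge1}j^{-\beta}$. For each fixed $i$, we have $p_i\to\pi_i>0$ as $n\to\infty$, and hence $h^U(i)\to1$. For every fixed $k$, it follows that

$$\liminf_{n\to\infty}\mathbb P_{LP}(\mathrm{hit})\ge\lim_{n\to\infty}\sum_{i=1}^kp_ih^U(i)=\sum_{i=1}^k\pi_i .$$

The right side tends to $1$ as $k\to\infty$. ∎

## VI. Concluding Remarks

For equiprobable requests and a sublinear cache, concentration of the waiting time follows from the inequality $T_m\ge m$ and a single union bound. For fixed $\delta$ and large $n$, this recovers the lower tail bound of [1] in full, and its upper tail bound when $\liminf\rho_n>1$. The latter bound is false when $m\ge2$ and $\limsup\rho_n<1$. When $\rho_n\to1$, its exponent is correct to first order, and we have not decided the exact inequality. The bound $e^m(m/n)^{\delta m}$ is valid in all these regimes and can be used in its place.

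## References

[1] P. Poojary, S. Moharir and K. Jagannathan, "Caching under content freshness constraints," arXiv:1712.10041, 2017.

[2] R. Fagin, "Asymptotic miss ratios over independent references," *J. Comput. Syst. Sci.*, vol. 14, no. 2, 1977.

[3] H. Che, Y. Tung and Z. Wang, "Hierarchical web caching systems: Modeling, design and experimental results," *IEEE J. Sel. Areas Commun.*, vol. 20, no. 7, 2002.

[4] C. Fricker, P. Robert and J. Roberts, "A versatile and accurate approximation for LRU cache performance," arXiv:1202.3974, 2012.

[5] B. Jiang, P. Nain and D. Towsley, "On the convergence of the TTL approximation for an LRU cache under independent stationary request processes," arXiv:1707.06204, 2017.

[6] P. Poojary, S. Moharir and K. Jagannathan, "A coupon collector based approximation for LRU cache hits under Zipf requests," in *Proc. WiOpt*, 2021.

[7] C. Witt, "The fitness level method with tail bounds," arXiv:1307.4274, 2013.

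[8] S. Janson, "Tail bounds for sums of geometric and exponential variables," arXiv:1709.08157, 2017.

[9] M. S. Pinsker, "On the complexity of a concentrator," in *Proc. 7th International Teletraffic Congress*, 1973.

[10] S. Hoory, N. Linial and A. Wigderson, "Expander graphs and their applications," *Bull. Amer. Math. Soc.*, vol. 43, no. 4, 2006.

[11] A. Maurer, "A bound on the deviation probability for sums of non-negative random variables," *J. Inequal. Pure Appl. Math.*, vol. 4, no. 1, art. 15, 2003.

[12] J. Jung, A. W. Berger and H. Balakrishnan, "Modeling TTL-based Internet caches," in *Proc. IEEE INFOCOM*, 2003.
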